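# Sharp Bounds Between Top-K Overlap and Kendall's τ Under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The reliability of a ranking obtained from noisy scores is often measured by Kendall's $\tau$, or by the overlap between the true and observed Top-K-Lists. We ask how much one measure says about the other when the true scores are unknown. Assume that the noise is additive and i.i.d. with a log-concave density, and let $\bar f$ be the overlap averaged over $K$, each list being weighted by its length. In the large $N$ description, where $N$ is the number of objects, we prove that $(1-\bar f)/(1-\tau)$ lies between $2/3$ and $3/4$ for every distribution of true scores. For Gaussian noise it lies between $2/3$ and $1/\sqrt2$. Equivalently, the Diaconis–Graham range $[1,2]$ for the ratio of displacement to inversions shrinks to $[4/3,3/2]$ and $[4/3,\sqrt2]$. In the same setting, the worst-case bound on the error of a single list is halved. All these constants are optimal. For finite $N$ the bounds hold in expectation, with explicit corrections that are negligible when the expected number of inversions is much larger than $N$.

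## 1 Introduction

A ranking of genes, web pages or job candidates is usually put to one of two uses. We may compare two objects, and then we want their order to be right. Or we may keep the first $K$ objects and discard the rest, and then we want the selected set to be right. When the scores behind the ranking are noisy, the first kind of success is measured by Kendall's $\tau$, the fraction of correctly ordered pairs. The second is measured by the overlap $f_K$ between the true and observed Top-K-Lists (TKLs).

Zuk, Ein-Dor and Domany [1] studied both measures for scores corrupted by independent Gaussian noise. They treated each by a separate calculation, which takes the distribution of the true scores as its input. They found the TKL overlap to be the more sensitive measure, and cautioned against comparing the two numerically. The distribution of the true scores is not observed, however, and its shape has a strong effect on reliability [2]. We therefore ask what relation between the two measures holds for *all* true scores.

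For arbitrary permutations the answer is classical. The TKL errors, summed over $K$, give one half of Spearman's footrule $D$. Diaconis and Graham [3] proved that $I\le D\le 2I$, where $I$ is the number of inverted pairs. For a single list, $m$ missed objects force $m^2$ inversions, which at the median is Kruskal's bound [4]. Neither result can be improved for general bivariate distributions, whose exact ranges were determined in [5, 6]. Under positive dependence, Spearman's rank correlation is known to dominate both Kendall's coefficient [7] and the footrule coefficient [8], but this does not compare the latter two with each other.

We show that rankings produced by log-concave noise are much more constrained. This class includes Gaussian, logistic, Laplace, Gumbel and uniform noise. In the large $N$ description, the ratio $D/I$ lies in $[4/3,3/2]$, and for Gaussian noise in $[4/3,\sqrt2]$, whatever the scores and the noise level. For example, under Gaussian noise $\tau=0.9$ places the average overlap between $0.929$ and $0.934$, while the classical inequality allows anything from $0.9$ to $0.95$. For a single list, $m$ missed objects force $4m^2$ inversions. Apart from the Gaussian refinement, these results hold for every totally positive bivariate density. The constant $3/2$ is obtained by viewing such a density as a two-dimensional spacetime, in which total positivity is a condition on the curvature.

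Section 2 sets up the model. In section 3 we derive the large $N$ bounds and show that they are sharp (Theorem 1). Section 4 treats finitely many objects and gives a confidence bound (Theorem 2). In section 5 we apply the results to replicate experiments and sample sizes, and section 6 discusses what remains open.

## 2 Problem Representation

There are $N$ objects with true scores $r_1\ge\dots\ge r_N$, so that object $i$ has true rank $i$. Ties are allowed and are broken by the index. We observe $s_i=r_i+Z_i$, where the $Z_i$ are i.i.d. with density $g$ and distribution function $G$. Unless stated otherwise, $g$ is log-concave. The observed rank of object $i$ is $R_i=1+\#\{j:s_j>s_i\}$.

### 2.1 The Two Similarity Measures

1. *Kendall's $\tau$.* As in [1], we use the version that ranges over $[0,1]$:
$$I=\#\{i<j:R_i>R_j\},\qquad \tau=1-I\Big/\binom N2 .$$

2. *TKL overlap.* The observed list of length $K$ misses $m_K=\#\{i\le K:R_i>K\}$ objects, and its overlap with the true list is $f_K=1-m_K/K$. The average overlap is
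$$\bar f=\sum_{K=1}^{N-1}Kf_K\Big/\sum_{K=1}^{N-1}K .$$

Object $i$ is missed by exactly $(R_i-i)_+$ lists. Hence the footrule $D=\sum_i|R_i-i|$ equals $2\sum_Km_K$, and
$$\frac{1-\bar f}{1-\tau}=\frac{D}{2I}.\tag{1}$$

### 2.2 The Large N Description

Let $(X,Y)$ have a joint density $p$ and marginal distribution functions $F,H$. The normalized ranks $U=F(X)$ and $V=H(Y)$ are uniform on $(0,1)$. Primes on random variables denote an independent copy. Define
$$\mathcal I=\Pr(U<U',\,V>V'),\qquad e(u)=\Pr(U\le u<V)=\Pr(V\le u<U),$$
$$\mathcal D=E|U-V|=2\int_0^1e(u)\,du .\tag{2}$$
These are the counterparts of $I/N^2$, of $m_K/N$ at $u=1-K/N$, and of $D/N^2$. In this description $\tau=1-2\mathcal I$ and $\bar f=1-\mathcal D$. Section 4 makes the correspondence precise.

Following [1], we represent the true scores by a distribution $q$. Here $q$ is arbitrary and may have atoms. With $Q$ its quantile function, the *noise model* is
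$$X=U,\qquad r=Q(U),\qquad Y=r+Z,\qquad p(x,y)=\mathbf 1_{(0,1)}(x)\,g(y-Q(x)).\tag{3}$$

A density is *totally positive of order two* (TP2) if
$$p(x_1,y_1)\,p(x_2,y_2)\ge p(x_1,y_2)\,p(x_2,y_1)\qquad\text{for }x_1<x_2,\ y_1<y_2.\tag{4}$$
The density in eq. 3 is TP2 when $g$ is log-concave. Indeed, the two arguments of $g$ on the left of eq. 4 lie between the two on the right, and have the same sum.

We use the composition formula [9]: if $k_1,k_2$ are TP2 kernels and $\nu$ is a $\sigma$-finite measure, then $\int k_1(x,z)k_2(z,y)\,d\nu(z)$ is TP2. Thus convolving a TP2 density with a narrow Gaussian in each coordinate gives a smooth, positive TP2 density on $\mathbb R^2$. These convolutions converge to $p$ in $L^1$. Under $L^1$ convergence $F$ and $H$ converge uniformly, so $\mathcal I$, $\mathcal D$ and $e(u)$ converge too. In sections 3.1, 3.2 and 3.4 we may therefore assume that $p$ is such a convolution. Then $F,H$ are diffeomorphisms onto $(0,1)$, and $(U,V)$ also has a TP2 density.

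## 3 Analytical Solution

Our aim is to bound $\mathcal D$ and $e(u)$ in terms of $\mathcal I$. We first show that $\mathcal D/2$ is itself the probability of a certain kind of inversion. For any $u,v$,
$$v-u=\Pr(U'>u,V'<v)-\Pr(U'<u,V'>v).$$
Multiply by $\mathbf 1_{v>u}$ and average over $(u,v)=(U,V)$. Writing Inv for the event $\{U<U',V>V'\}$, we get
$$\mathcal D/2=\Pr(\mathrm{Inv},V>U)-\Pr(\mathrm{Inv},V'>U').$$
On Inv, the inequality $V'>U'$ implies $V>U$. So $\mathcal D/2$ is the probability of an inversion whose two objects have moved in opposite directions. In the remaining inversions both have moved up, or both down:
$$\mathcal I=\mathcal D/2+n_++n_-,\tag{5}$$
$$n_+=\Pr(U<U'<V'<V),\qquad n_-=\Pr(V'<V<U<U').$$
Such pairs are called *nestings*. Eq. 5 is the continuous form of a known identity for permutations; see [10, 11] for these statistics. It remains to bound $n_++n_-$ from both sides.

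### 3.1 The lower bound

Here we use the observation, going back to Savage [12], that undoing an inversion does not decrease the likelihood. Exchanging $V$ and $V'$ and applying eq. 4 gives
$$n_+\le\Pr(U<U'<V<V'),\qquad n_-\le\Pr(V<V'<U<U').$$
Add $n_+$ to both sides of the first inequality, and $n_-$ to both sides of the second:
$$2n_+\le\Pr(U<U'<V,\ U'<V')=E\big[e(U')\mathbf 1_{V'>U'}\big],$$
$$2n_-\le\Pr(V'<U<U',\ V<U)=E\big[e(U)\mathbf 1_{V<U}\big].$$
The right sides sum to $\int_0^1e=\mathcal D/2$. By eq. 5, every TP2 density satisfies
$$\mathcal D\ge\tfrac43\,\mathcal I.\tag{6}$$

### 3.2 The upper bound

In this section we show that at least a quarter of all inversions are nestings. To each inverted pair we assign a midpoint, which forms a nesting with one of the two endpoints. We then show that replacing an endpoint by the midpoint shrinks probability by a factor of at most four. This last estimate is the timelike measure contraction property of Lorentzian geometry [13], which we verify directly. Splitting geodesics at their midpoints is borrowed from the segment inequality of Cheeger and Colding [14].

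**The geometry.** Put $w=-y$, and let $\mu$ be the probability measure with density $\rho(x,w)=p(x,-w)=e^{\psi(x,w)}$. Eq. 4 gives
$$\psi_{xw}\le0.\tag{7}$$
For points $a,b$ of the plane, write $a\ll b$ if both coordinates of $b$ exceed those of $a$. The closed sets
$$S_+=\{H(-w)\ge F(x)\},\qquad S_-=\{H(-w)\le F(x)\}$$
cover the plane and meet in a null set. With $\mu^2=\mu\otimes\mu$ we have
$$\mathcal I=\mu^2\{a\ll b\},\qquad n_+=\mu^2\{a\ll b,\ b\in S_+\},\qquad n_-=\mu^2\{a\ll b,\ a\in S_-\}.$$

To a piecewise smooth curve with $\dot x,\dot w\ge0$ assign the length $\int\sqrt{\rho\,\dot x\dot w}\,dt$. This functional also governs longest monotone subsequences [15]. It is the proper time of the Lorentzian metric $\rho\,dx\,dw$, which has the light cones of the Minkowski plane and is therefore globally hyperbolic. We use three standard facts about such metrics [16].

- **(F1)** Any $a\ll b$ are joined by a longest curve, which is a geodesic with $\dot x,\dot w>0$. Its length is finite and continuous in $(a,b)$.
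- **(F2)** A longest curve between $a\ll b$ has no corners.
- **(F3)** No interior point of such a longest geodesic is conjugate to its initial point.

The geodesic equations are the Euler–Lagrange equations of $\rho\,\dot x\dot w$:
$$\ddot x=-\psi_x\dot x^2,\qquad \ddot w=-\psi_w\dot w^2.\tag{8}$$
They conserve $\rho\,\dot x\dot w$. Fix $a$, and let $\Gamma_t(v)$ be the position at time $t$ of the geodesic that leaves $a$ with velocity $v=(v_1,v_2)\in(0,\infty)^2$. Conjugate points correspond to zeros of $\det d\Gamma_t(v)$ with $t>0$.

**The Jacobian.** The derivative of $\Gamma_t$ in the direction $v$ is $t(\dot x,\dot w)$. Write its derivative in the direction $(v_1,0)$ as $(A\dot x,B\dot w)$. Then $A(0)=B(0)=\dot B(0)=0$ and $\dot A(0)=1$. Linearizing the first equation in eq. 8 gives
$$\frac{d^2}{dt^2}(A\dot x)=-(\psi_{xx}A\dot x+\psi_{xw}B\dot w)\,\dot x^2-2\psi_x\dot x\,\frac{d}{dt}(A\dot x).$$
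Substitute eq. 8 and its time derivative, and treat the second equation in the same way. This leaves
$$\ddot A=\psi_{xw}\dot x\dot w\,(A-B),\qquad \ddot B=\psi_{xw}\dot x\dot w\,(B-A).$$
So $J=A-B$ satisfies
$$\ddot J=2\psi_{xw}\dot x\dot w\,J,\qquad J(0)=0,\quad\dot J(0)=1.\tag{9}$$
The two directional derivatives give $\det d\Gamma_t=t\dot x\dot wJ/(v_1v_2)$. By the conservation law, the Jacobian with respect to $\mu$ is
$$j_t(v):=\rho(\Gamma_t(v))\det d\Gamma_t(v)=\rho(a)\,t\,J(t).$$
Suppose the geodesic is longest on $[0,1]$. By (F3), $J>0$ on $(0,1)$. By eqs. 7 and 9, $J$ is concave there, so $0\le J(1)\le2J(1/2)$. Hence
$$0\le j_1(v)\le4\,j_{1/2}(v).\tag{10}$$

**Counting pairs.** Let $\Omega_a$ be the set of $v$ whose geodesic exists on $[0,1]$, is longest there, and has its midpoint $\Gamma_{1/2}(v)$ in $S_+$. By the continuity in (F1), the set of all such pairs $(a,v)$ is relatively closed in an open set. It is therefore $\sigma$-compact, and the images used below are Borel sets.

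The map $\Gamma_{1/2}$ is injective on $\Omega_a$. To see this, suppose two different geodesics had the same midpoint. Their first halves are both longest, so they have equal lengths and hence equal speeds. By uniqueness for eq. 8, they reach the midpoint in different directions. The first half of one, followed by the second half of the other, is then a longest curve with a corner, contrary to (F2).

The area formula and eq. 10 now give
$$\mu(\Gamma_1\Omega_a)\le\int_{\Omega_a}j_1\,dv\le4\int_{\Omega_a}j_{1/2}\,dv=4\mu(\Gamma_{1/2}\Omega_a)\le4\mu\{b\in S_+:a\ll b\}.$$
Integrate with respect to $\mu(da)$. The pairs joined by a longest geodesic with midpoint in $S_+$ have measure at most $4n_+$.

The reflection $(x,w)\mapsto(-x,-w)$ preserves eq. 7 and exchanges the two endpoints. So the pairs joined by a longest geodesic with midpoint in $S_-$ have measure at most $4n_-$. By (F1), every pair $a\ll b$ is of at least one of these kinds. Thus $\mathcal I\le4(n_++n_-)$, and by eq. 5 every TP2 density satisfies
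$$\mathcal D\le\tfrac32\,\mathcal I.\tag{11}$$

### 3.3 Gaussian noise

We now improve eq. 11 in the noise model with $Z\sim N(0,\sigma^2)$. The idea is to add the noise gradually, and to express both measures as integrals over the intermediate noise levels.

Put $T=\sigma^2$. Let $\phi_t$ be the $N(0,t)$ density and $\Phi$ the standard Gaussian distribution function. For $t>0$ let $h_t(y)=E\phi_t(y-r)$, with distribution function $H_t$. The density $h_t$ is smooth and positive, it vanishes at infinity together with its derivatives, and $\partial_th_t=\frac12\partial_y^2h_t$.

Fix $u\in(0,1)$ and let $y_t=H_t^{-1}(u)$ be the selection threshold at noise variance $t$. Differentiating $H_t(y_t)=u$ gives
$$\dot y_t\,h_t(y_t)=-\tfrac12\,\partial_yh_t(y_t).\tag{12}$$
For $t<T$ let $b_t(y)=\Phi\big((y-y_T)/\sqrt{T-t}\big)$, so that $\partial_tb_t=-\frac12\partial_y^2b_t$. Consider
$$\Lambda(t)=\int_{-\infty}^{y_t}h_t\,b_t\,dy=\int_0^ub_t\big(H_t^{-1}(v)\big)\,dv .$$
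As $t\to T$, the last integrand tends to zero for each $v<u$, so $\Lambda\to0$. As $t\to0$, we have $H_t^{-1}(v)\to Q(v)$ for almost all $v$, so $\Lambda\to\Pr(U\le u,Y>y_T)=e(u)$.

Differentiating the first expression for $\Lambda$ and integrating by parts,
$$\dot\Lambda=\Big[\dot y_t\,h_tb_t+\tfrac12\big(b_t\,\partial_yh_t-h_t\,\partial_yb_t\big)\Big]_{y=y_t}.$$
The first two terms cancel by eq. 12. This gives an exact formula for the TKL error, valid for every $q$:
$$e(u)=\frac12\int_0^T\frac{h_t(y_t)}{\sqrt{2\pi(T-t)}}\exp\left(-\frac{(y_T-y_t)^2}{2(T-t)}\right)dt.\tag{13}$$
The calculation is an analytic version of the local time formula on curves [17], applied to a quantile curve.

For Kendall's $\tau$ we start, as in [1], from $\mathcal I=\frac12E\,\Phi\big(-|r-r'|/\sqrt{2T}\big)$. Craig's formula [18] states that
$$\Phi(-x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\theta)}d\theta\qquad(x\ge0).$$
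The substitution $t=T\sin^2\theta$ turns it into
$$\Phi\big(-|d|/\sqrt{2T}\big)=\int_0^T\frac{\phi_{2t}(d)}{\sqrt{\pi(T-t)}}\,dt.$$
Since $E\phi_{2t}(r-r')=\|h_t\|_2^2$, we obtain
$$\mathcal I=\frac12\int_0^T\frac{\|h_t\|_2^2}{\sqrt{\pi(T-t)}}\,dt.\tag{14}$$

Now bound the exponential in eq. 13 by one and integrate over $u$, using $\int_0^1h_t(H_t^{-1}(u))\,du=\|h_t\|_2^2$. Comparison with eq. 14 gives $\mathcal D/2\le\mathcal I/\sqrt2$, that is,
$$\mathcal D\le\sqrt2\,\mathcal I.\tag{15}$$

### 3.4 A single Top-K-List

We return to a general TP2 density and bound the error at one cutoff $u$. The argument reduces to the familiar Cauchy–Schwarz bound on four-cycles in a bipartite graph.

Choose $x_0,y_0$ with $F(x_0)=H(y_0)=u$, and define the finite measures
$$d\lambda=p(x,y_0)\,dx,\qquad d\nu=\frac{p(x_0,y)}{p(x_0,y_0)}\,dy .$$
Let $k$ be the density of $(X,Y)$ with respect to $\lambda\otimes\nu$. By eq. 4, $k\ge1$ where $(x-x_0)(y-y_0)>0$, and $k\le1$ elsewhere. Put $W=\min(k,1)$, and regard $W$ also as an operator from $L^2(\nu)$ to $L^2(\lambda)$. Then
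$$\mathcal I\ge\int_{x_1<x_2,\ y_1>y_2}\ \prod_{i,j=1}^2W(x_i,y_j)\ d\lambda^2\,d\nu^2=\tfrac14\operatorname{tr}\big[(WW^*)^2\big]\ge\tfrac14\|W\|_{\rm op}^4 .$$
The equality holds because the product is symmetric in $x_1,x_2$ and in $y_1,y_2$.

Let $\lambda_-,\lambda_+$ be the masses of $\lambda$ below and above $x_0$, and define $\nu_\pm$ likewise at $y_0$. Test $W$ on the two unit vectors that equal $(2\lambda_\pm)^{-1/2}$ and $(2\nu_\pm)^{-1/2}$ on these half-lines. On two of the quadrants $W=1$. On each of the other two $W=k$, and its integral is $e(u)$. Hence
$$\|W\|_{\rm op}\ge\frac12\left(\sqrt{\lambda_-\nu_-}+\sqrt{\lambda_+\nu_+}+\frac{e(u)}{\sqrt{\lambda_-\nu_+}}+\frac{e(u)}{\sqrt{\lambda_+\nu_-}}\right)\ge2\sqrt{e(u)},$$
by the inequality of arithmetic and geometric means. Therefore
$$\mathcal I\ge4\,e(u)^2.\tag{16}$$

### 3.5 Comparison of the two measures

It remains to check that the constants cannot be improved. If all true scores are equal, then $U$ and $V$ are independent. In that case $\mathcal I=1/4$, $\mathcal D=1/3$ and $e(1/2)=1/4$, which gives equality in eqs. 6 and 16.

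For the upper bounds, take $r=LU$ with $L\to\infty$, and any noise density with mean zero. The density of $r'-r$ is $L^{-1}(1-|d|/L)_+$, so
$$L\mathcal I=L\Pr(0<r'-r<Z-Z')\to\tfrac12E|Z-Z'|.$$
Let $\chi$ denote truncation to $[0,L]$. Then $L(V-U)=E[\chi(r+Z-Z')-r\mid U,Z]$. This is bounded in absolute value by $|Z|+E|Z'|$, and it tends to $Z$ almost surely. So $L\mathcal D\to E|Z|$, and
$$\frac{\mathcal D}{\mathcal I}\to\frac{2E|Z|}{E|Z-Z'|}.\tag{17}$$
The limit is $3/2$ for uniform noise and $\sqrt2$ for Gaussian noise. We have proved the following.

**Theorem 1.** *For every TP2 density, and in particular for the noise model with any $q$ and any log-concave $g$,*
$$\tfrac43\,\mathcal I\le\mathcal D\le\tfrac32\,\mathcal I,\qquad \sup_ue(u)\le\tfrac12\sqrt{\mathcal I}.$$
*In the noise model with Gaussian noise, $3/2$ may be replaced by $\sqrt2$. Each of the four constants is optimal within the corresponding noise model.*

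Some assumption on the shape of the noise is necessary. Let $Z=\pm1$ with probability $\epsilon/2$ each, and $Z=0$ otherwise. The right side of eq. 17 is then $2/(2-\epsilon)$, which ranges over $(1,2]$. Adding a small Gaussian gives $Z$ a density and changes this value arbitrarily little. So for general noise the Diaconis–Graham constants are optimal.

The theorem also quantifies the difference in sensitivity found in [1]. Divide each error by its value for a random ranking, which is $1/3$ for $1-\bar f$ and $1/2$ for $1-\tau$. On this scale the average TKL error is never smaller than the Kendall error. It is larger by at most $12.5\%$, and for Gaussian noise by less than $6.1\%$.

For comparison with [4–6], introduce the standard coefficients of Kendall, Spearman (the footrule) and Blomqvist:
$$\tau_c=1-4\mathcal I,\qquad \varphi=1-3\mathcal D,\qquad \beta=1-4e(1/2).$$

| All distributions [4–6] | TP2 densities (Theorem 1) |
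|---|---|
| $\tau_c\ge(4\varphi-1)/3$ | $\tau_c\ge\varphi$ |
| $\tau_c\le(2\varphi+1)/3$ | $\tau_c\le(8\varphi+1)/9$ |
| $\tau_c\le1-(1-\beta)^2/4$ | $\tau_c\le1-(1-\beta)^2$ |

## 4 Finitely Many Objects

In this section the scores $r_1,\dots,r_N$ are fixed and arbitrary. We write $\bar I=EI$, and put $c=\sqrt2$ for Gaussian noise and $c=3/2$ otherwise.

**The lower bound.** This holds with no correction. We have
$$R_i-i=\#\{j>i:R_j<R_i\}-\#\{j<i:R_j>R_i\}.$$
Sum over the objects with $R_i\ge i$. As in eq. 5, this shows that $I-D/2$ is the number of inverted pairs $i<j$ that satisfy
$$j\le\min(R_i,R_j)\qquad\text{or}\qquad\max(R_i,R_j)<i.\tag{18}$$

Now count all pairs satisfying eq. 18, inverted or not, with the convention $m_0=0$. An object $j$ with $R_j\ge j$ is the second member of $m_{j-1}$ pairs of the first kind. An object $i$ with $R_i<i$ is the first member of $m_{i-1}-1$ pairs of the second kind. The total is at most $\sum_Km_K=D/2$.

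Exchanging $s_i$ and $s_j$ preserves eq. 18. By log-concavity, the inverted configuration has no larger density than the exchanged one. In expectation, therefore, at most half of these pairs are inverted. Hence $\bar I\le\frac34ED$.

**The upper bound.** Take $q$ to be the empirical distribution of the scores. In eq. 3, object $i$ then corresponds to $N(1-U)=i-\Theta$, with $\Theta$ uniform on $(0,1)$ and independent of the noise. Separating the case in which both draws pick the same object gives
$$N^2\mathcal I=\bar I+N/4.\tag{19}$$
Also $N(1-H(s_i))=\sum_j\big(1-G(s_i-r_j)\big)=E[R_i\mid s_i]-G(Z_i)$, so
$$N^2\mathcal D=\sum_iE\,\big|E[R_i\mid s_i]-i+\Theta-G(Z_i)\big| .$$
Here $E|\Theta-G(Z_i)|=1/3$.

Given $s_i$, the variable $R_i-1$ is a sum of independent indicators, one for each $j\ne i$. The variance of each is at most the conditional probability that the pair $i,j$ is inverted. Thus $\sum_iE\operatorname{Var}(R_i\mid s_i)\le2\bar I$, and the Cauchy–Schwarz inequality gives
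$$|ED-N^2\mathcal D|\le\sqrt{2N\bar I}+N/3.\tag{20}$$

By Theorem 1 and eqs. 19–20,
$$ED-c\bar I\le\sqrt{2N\bar I}+17N/24.$$
If $\bar I\ge4N$, the right side is less than $2\sqrt{N\bar I}$. If $\bar I<4N$, then $D\le2I$ gives $ED-c\bar I\le\bar I\le2\sqrt{N\bar I}$.

**A single list.** Choose $y$ with $H(y)=1-K/N$, and let
$$M_1=\#\{i\le K:s_i\le y\},\qquad M_2=\#\{i>K:s_i>y\}.$$
The set $\{i:s_i>y\}$ either contains the observed TKL or is contained in it, so $m_K\le\max(M_1,M_2)$. The two counts are independent sums of independent indicators, with the same mean $m=Ne(1-K/N)$. Therefore
$$Em_K\le m+\tfrac12E|M_1-M_2|\le m+\sqrt{m/2}.$$
By eqs. 16 and 19, $m\le\frac12\sqrt{\bar I+N/4}$.

**Fluctuations.** Resampling $s_i$ moves object $i$ to a new rank $R_i^*$, through $|R_i-R_i^*|$ exchanges of adjacent ranks. An exchange of ranks $K$ and $K+1$ affects only the list of length $K$. If it raises $I$ by one, it raises $D$ by zero or two. So each exchange changes $I$ by $b=1$, and changes $D-cI$ and $\frac43I-D$ by at most $b=3/2$.

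For each of these three statistics $\Xi$, the Efron–Stein inequality [19] gives
$$\operatorname{Var}\Xi\le\frac{b^2}2\sum_iE(R_i-R_i^*)^2\le b^2\sum_iE(R_i-i)^2\le b^2N\,ED\le2b^2N\bar I.$$
The second step uses that $R_i$ and $R_i^*$ are i.i.d. given the other scores.

Chebyshev's inequality now gives $\Pr(I<\bar I/2)\le8N/\bar I$. For the other two statistics, use $E(\Xi_+)^2\le\operatorname{Var}\Xi+((E\Xi)_+)^2$ together with the bounds on the means:
$$\Pr\Big(\tfrac43I-D>\tfrac{\epsilon}2\bar I\Big)\le\frac{18N}{\epsilon^2\bar I},\qquad\Pr\Big(D-cI>\tfrac\epsilon2\bar I\Big)\le\frac{34N}{\epsilon^2\bar I}.$$
A union bound completes the proof of the following.

**Theorem 2.** *Let the scores be arbitrary and the noise i.i.d. with a log-concave density. Let $c=3/2$, or $c=\sqrt2$ for Gaussian noise. Then*
$$\tfrac43\,\bar I\le ED\le c\,\bar I+2\sqrt{N\bar I},$$
*and for every $1\le K<N$,*
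$$Em_K\le m_*+\sqrt{m_*/2},\qquad m_*=\tfrac12\sqrt{\bar I+N/4}.$$
*If $\bar I>0$ and $0<\epsilon\le1$, then with probability at least $1-60N/(\epsilon^2\bar I)$,*
$$\tfrac43-\epsilon\le D/I\le c+\epsilon .$$

The corrections are negligible as soon as $\bar I/N$ is large, and the scores need not have a limiting distribution. The leading constants remain optimal. To see this, take equal or equally spaced scores, so that the densities in eq. 3 converge in $L^1$ to the examples of section 3.5, and apply eqs. 19–20.

## 5 An Application to Gene Selection Experiments

In the model of [1, 20], a gene's score, estimated from $n$ patients, carries Gaussian noise of variance $\sigma^2=1/(n-3)$. The predictions of [1] are made by fitting a Gaussian $q$. We give two conclusions, in the large $N$ description, that hold for every $q$.

**Comparing two studies.** The true ranking is unavailable, so in practice one compares two noisy rankings. Let these come from $X=r+Z_1$ and $Y=r+Z_2$, with $r,Z_1,Z_2$ independent. For log-concave noise densities $g_1,g_2$, the joint density $\int g_1(x-r)g_2(y-r)\,dq(r)$ is TP2 by the composition formula. The TP2 bounds of Theorem 1 therefore apply to these observable quantities as well.

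For centered Gaussian noises, with any positive variances $\sigma_1^2,\sigma_2^2$, the constant $\sqrt2$ also carries over. The pooled score
$$M=\frac{\sigma_2^2X+\sigma_1^2Y}{\sigma_1^2+\sigma_2^2}$$
has a continuous distribution and is independent of $X-Y$. So each of $X$ and $Y$ equals $M$ plus Gaussian noise independent of $M$, and eq. 15 applies to $(M,X)$ and $(M,Y)$.

If $X$ and $Y$ order a pair of genes alike, then $M$ agrees with both. Otherwise it agrees with exactly one. Together with the triangle inequality for $\mathcal D$, this gives
$$\mathcal D(X,Y)\le\mathcal D(M,X)+\mathcal D(M,Y)\le\sqrt2\,\big(\mathcal I(M,X)+\mathcal I(M,Y)\big)=\sqrt2\,\mathcal I(X,Y).$$
A large $N$ ratio outside $[4/3,\sqrt2]$ is thus incompatible with the Gaussian noise model, whatever the scores and the two noise levels.

**Sample size.** Substituting $t=\sigma^2\theta$ in eq. 14 gives
$$\frac{\mathcal I(\sigma)}\sigma=\frac1{2\sqrt\pi}\int_0^1\frac{\|h_{\sigma^2\theta}\|_2^2}{\sqrt{1-\theta}}\,d\theta .$$
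Convolution with a probability density does not increase the $L^2$ norm, so this ratio is nonincreasing in $\sigma$. Combining this with Theorem 1, for $\sigma_2<\sigma_1$ we get
$$\mathcal I(\sigma_2)\ge\frac{\sigma_2}{\sigma_1}\,\mathcal I(\sigma_1),\qquad\mathcal D(\sigma_2)\ge\frac{2\sqrt2}3\,\frac{\sigma_2}{\sigma_1}\,\mathcal D(\sigma_1).$$
To halve $1-\tau$, one must multiply $n-3$ by at least $4$. To halve $1-\bar f$, one must multiply it by at least $32/9$.

## 6 Discussion

Under log-concave noise, and when inversions are numerous, Kendall's $\tau$ nearly determines the average TKL overlap. Once $\tau$ is known, the true scores mainly decide how the error is divided among the list lengths. A wide gap at the cutoff makes one list almost exact, so $\tau$ gives no lower bound on the error of a single list. A block of tied scores centered at the cutoff makes that error as large as eq. 16 allows. In particular, our results are consistent with the poor reliability of very short gene lists reported in [1], since such lists carry little weight in $\bar f$.

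Several questions remain. Our examples approach the constants $3/2$ and $\sqrt2$ as $\tau\to1$, and we have not determined the largest ratio at a given $\tau$. For Gaussian and uniform noise the optimal upper constant equals the limit in eq. 17, and it would be interesting to know which other noise distributions have this property. Finally, we do not know whether the correction $2\sqrt{N\bar I}$ in Theorem 2 can be reduced to $O(N)$.
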